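# Minority Game on the full pool: memory and broken ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game played by all the agents that can be formed with two strategies of memory $m$. Caridi and Ceva describe it by an ensemble of $3^HH$ microstates, where $H=2^m$. We show that with real histories these microstates fall into exactly $2^{H-m-1}$ ergodic components, labelled by a conserved charge. For every $m$, the long-run variance $\sigma^2$, averaged over the components, equals the variance with random histories. Randomizing the history with any positive probability per step gives this same value exactly. As $m\to\infty$, almost every component has the random-history variance to leading order, but almost every initial microstate leads to a smaller one. We solve this limit for initial scores in which each history is independently unbalanced, with probability $0<q<1$ and a fair sign. We also show that no initial microstate brings the variance asymptotically below $(2+\sqrt2)/4$ times the random-history value.

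## I. Introduction

In the minority game (MG) of Challet and Zhang [1], $N$ agents repeatedly pick side 0 or side 1, and those on the less crowded side win. The public information is the *history*, the string of the last $m$ winning sides. There are $H=2^m$ histories and $\mathcal L=2^H$ *strategies*, or maps from histories to sides. A strategy earns a point whenever it predicts the winning side.

Here every agent holds two strategies and follows the one with more points. Ties, between strategies or between sides, are settled by fair coins. If $N_0$ and $N_1$ count the agents on each side, the waste of resources is measured by

$$\sigma^2=\lim_{M\to\infty}\frac1M\sum_{t=1}^M(N_1-N_0)^2. \tag{1}$$

Caridi and Ceva [2] calculated $\sigma$ from the game in which all $\mathcal N=\mathcal L(\mathcal L+1)/2$ possible agents play. Using the period-two dynamics of Ref. [3], they reduced this game to $3^HH$ microstates, and replaced (1) by a uniform average over them. They remarked that uniform weights are only approximate when the history is real. They also observed that drawing the history at random leaves the rule for the scores untouched. Acosta et al. [4] later proved that the period-two dynamics is exact for the full pool. They solved the cases of random and periodic histories, and treated real histories numerically.

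Whether real and random histories give the same $\sigma$ has been debated since the work of Cavagna [5]. In the crowded phase, Refs. [6,7] support equality, while the simulations of Ref. [8] show a larger value for real histories. For this phase there are also descriptions by Eulerian circuits [9] and by finite Markov chains [10]. A dependence on initial biases of individual agents is known as well [11]. It is already present with random histories, unlike the effect studied here.

We ask about the ergodic hypothesis behind Ref. [2]. *Into how many ergodic components does its set of microstates split, and what is the time average (1) when the game is started from one of these microstates?*

We find that a rule for updating the history, if Markovian and irreducible, can change $\sigma$ only by breaking ergodicity. Real histories break it into $2^{H-m-1}$ components, and their effect on $\sigma^2$ cancels exactly when the components are given equal weights. It does not cancel when the *microstates* are given equal weights. For large $m$, a typical microstate leads to a permanent macroscopic oscillation and a reduced variance. All results concern the full pool, with the long-time limit taken first.

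The exact results use two known tools. One is the spanning-tree form of stationary laws [12], as extended to locally Markov walks in Ref. [13]. The other is the relation between rotor walks and sandpile groups [14–16]. The large-$m$ analysis involves averaging with random rounding, as in smoothing networks [17]. In our problem the input of the network depends on its own coins, and we control this dependence by mutual information, in the spirit of Ref. [18].

In Sec. II we find the ergodic components. In Sec. III we calculate $\sigma$ for large $m$. Conclusions follow in Sec. IV, and the longest estimate is proved in the Appendix.

## II. The ergodic components

Let $V=\{0,1\}^m$. A microstate is a pair $\mu=(a,k)$, where $k\in V$ is the present history and $a\in\{-1,0,1\}^V$. As in the diagrams of Ref. [2], row $v$ carries an *arrow* towards side 1 if $a(v)=1$, carries one towards side 0 if $a(v)=-1$, and is otherwise empty. Up to a common constant, the score of a strategy is the number of arrows it agrees with. To start from $\mu$ means to start with these scores.

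Write $n=\sum_v|a(v)|$, $\phi=|a(k)|$ and $b(n)=4^{-n}\binom{2n}{n}$. The numbers of decided and undecided agents satisfy [4, Eqs. (9), (13)]

$$\mathcal N_{d1}-\mathcal N_{d0}=\tfrac12a(k)\mathcal L^2b(n),\qquad 
\mathcal N_u=\begin{cases}\frac14\mathcal L^2b(n),&\phi=0,\\ \mathcal L^24^{-n}\binom{2n-2}{n},&\phi=1.\end{cases} \tag{2}$$

These are counts for given scores, so they hold in every microstate. If $\phi=0$, the winning side $\chi$ is a fair coin and an arrow is created. If $\phi=1$, the undecided agents are too few to matter, so $\chi$ is opposite to the arrow, which is erased. In both cases $a(k)$ increases by $2\chi-1$. With $\langle\cdot\rangle$ denoting the long-run average,

$$\sigma^2=\left\langle \tfrac14\mathcal L^4\phi\, b(n)^2+\mathcal N_u\right\rangle . \tag{3}$$

Thus $\sigma$ depends only on the law of $(n,\phi)$.

A *history rule* is a pair of stochastic matrices $P_0,P_1$ on $V$, with $P_0+P_1$ irreducible. After outcome $\chi$ at history $k$, the next history is $k'$ with probability $P_\chi(k,k')$. Random histories have $P_\chi(k,k')=1/H$, and we call their standard deviation $\sigma_{\rm rand}$. Real histories have $k'=k\cdot\chi$, obtained by dropping the first bit of $k$ and appending $\chi$. An *ergodic component* is a closed communicating class of the resulting chain of microstates.

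**Theorem 1.** *For every $m$ and every history rule there is a stationary law in which the set of occupied rows is a uniform subset of $V$, independent of $k$. Hence, if there is only one ergodic component, $\sigma=\sigma_{\rm rand}$ from every initial microstate. This holds in particular if, at each step, the real history is replaced by a uniform one with probability $\varepsilon\in(0,1]$.*

*Proof.* Represent row $v$ by two bits, with $a(v)=\rho(v)-s(v)$, and update row $k$ as follows.

- If $\rho(k)\ne s(k)$, the outcome is $\chi=s(k)$, and we set $\rho(k)=\chi$.
- If $\rho(k)=s(k)$, the outcome is a fair coin, and we set $(\rho(k),s(k))=(\chi,1-\chi)$.

This reproduces the dynamics of $a$, and $\rho(v)$ records the last outcome at $v$. The update is doubly stochastic on the four values of the pair. Record also the history $\eta(v)$ that followed the last visit to $v$.

Give $(\rho,s,\eta,k)$ the weight $\prod_vP_{\rho(v)}(v,\eta(v))$ if iteration of $\eta$ leads from every history to $k$, and weight zero otherwise. By irreducibility some weights are positive.

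A step has two parts. First we update the pair in row $k$ and redraw $\eta(k)$ from $P_{\rho(k)}(k,\cdot)$. This preserves the measure, because the condition on $\eta$ does not involve $\eta(k)$. Then we replace $k$ by $\eta(k)$. The condition says that $\eta$ has a single cycle and that $k$ lies on it, so this part is a weight-preserving bijection.

The normalized weights are therefore stationary. They do not depend on $s$, so $|a|=|\rho-s|$ is uniform and independent of $k$. The law of $(n,\phi)$ is thus the same for every rule, and (3) gives the second claim.

Finally, for $\varepsilon>0$ every succession of histories is possible. From any microstate we can then erase all arrows and arrive at a prescribed history, so there is only one component. The case $\varepsilon=1$ is that of random histories. ∎

From now on histories are real, so $k$ walks on the de Bruijn graph with edges $v\to v\cdot\chi$. Consider the integer combinations of symbols $[v]$ whose coefficients add up to zero. Let $K$ be their quotient by the relations

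$$[v\cdot0]+[v\cdot1]-2[v]=0,\qquad v\in V.$$

This is the sandpile group of the graph, whose structure was found in Ref. [19]. We need only its order. The relations add up to zero, so $|K|$ is a principal minor of order $H-1$ of the Laplacian. By the matrix-tree theorem it is the number $\tau$ of spanning trees directed towards any given root. The $m$th power of the adjacency matrix has all entries equal to 1, so the Laplacian has eigenvalues $0,2,\dots,2$. Hence

$$|K|=\tau=2^{H-1}/H=2^{H-m-1}.$$

Put $g_v=[v\cdot1]-[v]$, which equals $[v]-[v\cdot0]$ in $K$. Define the *charge*

$$C(a,k)=\sum_va(v)g_v-[k]+[00\cdots0]\in K. \tag{4}$$

A step adds $(2\chi-1)g_k=[k\cdot\chi]-[k]$ to the sum, and the change of history cancels this. Thus $C$ is conserved.

**Theorem 2.** *With real histories, each $c\in K$ is the charge of exactly one ergodic component, which is reached almost surely from every microstate of charge $c$. There are thus $2^{H-m-1}$ components. For every $m$, their variances satisfy*

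$$\frac1{|K|}\sum_{c\in K}\sigma_c^2=\sigma_{\rm rand}^2. \tag{5}$$

For $m=1,2,3,4$ the numbers of components are $1$, $2$, $16$ and $2048$.

*Proof.* Now $\eta(v)=v\cdot\rho(v)$. Call $(\rho,k)$ a *unicycle* if $\eta$ leads from every history to $k$. There are $2H\tau$ unicycles. The law constructed in Theorem 1 is uniform on the set $\mathcal R$ of triples $(\rho,s,k)$ for which $(\rho,k)$ is a unicycle. Let $\mathcal R_c$ be the part of $\mathcal R$ with charge $c$.

For fixed $s$, define the *frozen game* by letting the coin at row $v$ always give $1-s(v)$. On $\mathcal R$ this is a rotor walk, since successive exits from each vertex alternate. We use the following theorem [14; 15, Lemma 4.9]: on a connected Eulerian digraph, a rotor walk started from a unicycle traverses every edge once and is then back in its initial state. For fixed $s$, the unicycles therefore form $\tau$ orbits of length $2H$. The charge is constant on each orbit.

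Extend the frozen game to $a\in\mathbb Z^V$ by letting each visit to a nonempty row reduce $|a(k)|$. It still conserves $C$. At a row visited infinitely often the outcomes eventually alternate, so both its successors are visited infinitely often, and hence all rows are. Once all rows have been visited, the last exits lead to the present history. Every initial condition therefore ends up on one of the $\tau$ orbits.

The graph is connected, so the $g_v$ generate $K$, and every charge occurs among these initial conditions. The map from orbits to charges is thus onto. Since $|K|=\tau$, it is a bijection. Consequently $\mathcal R_c$ consists of exactly one orbit for each $s$, and $|\mathcal R_c|=2H\cdot2^H$.

With positive probability the true coins imitate any chosen frozen game for any chosen finite time. So every element of $\mathcal R_c$ can be reached from every state of charge $c$. Hence $\mathcal R_c$ is the only closed class of that charge, and its stationary law is uniform. The same uniqueness holds for its projection to microstates. As all the $\mathcal R_c$ have the same size, the mean of their stationary laws is the law of Theorem 1. This proves (5). ∎

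Each component also keeps track of time. Write the $2H$ edges as words $v\chi$ of length $m+1$, so that $0v$ and $1v$ are the edges entering $v$. For functions $y$ on edges and $a$ on histories, put

$$(Qy)(v\chi)=\tfrac12[y(0v)+y(1v)],\qquad \hat a(v\chi)=(\chi-\tfrac12)a(v).$$

Notice that $Q^{m+1}y$ is constant and equal to the mean of $y$. Let $F(e)$ count the traversals of edge $e$ during the first $t$ steps. Balancing arrivals and departures gives

$$F=QF+\hat a_t-\hat a_0+\delta,\qquad \delta(v\chi)=\tfrac12(\mathbf 1_{v=k_0}-\mathbf 1_{v=k_t}). \tag{6}$$

For two paths between the same microstates, the difference of the counts is fixed by $Q$, so it is a constant integer. Their lengths therefore agree modulo $2H$.

Given the initial microstate $\mu_0$, each element of $\mathcal R_c$ thus has a phase modulo $2H$, and each orbit contains one element of each phase. The chain on $\mathcal R_c$ has period $2H$. As $j\to\infty$, the law at time $t+2Hj$ converges to the uniform law on the elements of phase $t$. We denote averages under this law by $\langle\cdot\rangle_t$. Their mean over the $2H$ phases is $\langle\cdot\rangle$.

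We can sample this law by drawing independent fair signs $\omega(v)=1-2s(v)$ and observing the frozen game at a late time congruent to $t$. *Late* means that the orbit has been reached, whatever $\mu_0$ and $\omega$ are. At such times $a_t(v)\in\{0,\omega(v)\}$.

## III. The standard deviation

In a stationary law, steps from $n=j$ to $n=j-1$ are as frequent as steps in the opposite direction. The former have $\phi=1$ and the latter $\phi=0$. So (3) gives

$$\kappa\equiv\frac{\pi H\sigma^2}{\mathcal N^2}=\frac{\pi H}{2}\left\langle b(n+1-\phi)^2\right\rangle+O(H/\mathcal L). \tag{7}$$

We shall combine this with Wallis' inequalities, $1/(j+\frac12)\le\pi b(j)^2\le1/j$ for $j\ge1$.

With random histories $n/H$ concentrates at $1/2$, and $\kappa\to1$, as in Ref. [4]. The uniform ensemble of Ref. [2], inserted in (3), also gives $\kappa\to1$, because both $n/H$ and the probability of $\phi=1$ tend to $2/3$. Asymptotically, $\kappa$ is the ratio of $\sigma^2$ to either value.

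Almost every component has $\kappa$ close to 1. Indeed, by the proof of Theorem 2 and Hoeffding's inequality, the stationary probability of $|n/H-\frac12|>\zeta$ has mean at most $2e^{-2\zeta^2H}$ over the components. It is therefore at most $e^{-\zeta^2H}$ in all but a fraction $2e^{-\zeta^2H}$ of them. For small fixed $\zeta$, Eq. (7) gives $\kappa=1+O(\zeta)+o(1)$ in these components.

Typical microstates behave differently. Fix $0<q<1$, and let $B$ equal $1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. Let $R$ fix integers and round half-integers up or down with an independent fair coin. Consider the equation

$$X\overset{d}{=}R\!\left(\frac{X'+X''+B}{2}\right),\qquad \mathbb EX=\theta, \tag{8}$$

where $X',X'',B$ are independent and $X',X''$ are copies of the integer variable $X$. We show in the Appendix that for each real $\theta$ there is exactly one solution of finite variance, and that it is continuous in $\theta$. Put $\gamma(\theta)=\mathbb E(-1)^X$ and

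$$x_q(\theta)=\mathbb P(X'+X''+B\text{ is odd})=\tfrac12\left[1+(2q-1)\gamma(\theta)^2\right]. \tag{9}$$

Shifting $X$ by one shows that $\gamma(\theta+1)=-\gamma(\theta)$, so $x_q$ has period 1.

**Theorem 3.** *Fix $0<q<1$. Start the real-history game with the $a_0(v)$ independent copies of $B$, and with any $k_0$. As $m\to\infty$,*

$$\max_t\ \mathbb E\left\langle\left|\frac nH-x_q\!\left(\frac t{2H}\right)\right|\right\rangle_t\to0, \tag{10}$$

*and, in probability over the initial microstate,*

$$\kappa\to\kappa(q)=\int_0^1\frac{d\theta}{1+(2q-1)\gamma(\theta)^2}. \tag{11}$$

*The function $x_q$ is nonconstant unless $q=1/2$. We have $\kappa(q)>1$ for $q<1/2$, $\kappa(1/2)=1$, and $\kappa(q)<1$ for $q>1/2$. Moreover $\kappa(q)\to\infty$ as $q\to0$. The uniform ensemble is the case $q=2/3$, and $27/28\le\kappa(2/3)<1$.*

In particular, almost all microstates lead into an exponentially small fraction of the components. The next result limits what any choice of microstate can achieve.

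**Theorem 4.** *With real histories,*

$$\limsup_{m\to\infty}\ \max_{\mu_0,t}\frac{\langle n\rangle_t}{H}\le2-\sqrt2,\qquad \liminf_{m\to\infty}\ \min_{\mu_0}\kappa\ge\frac{2+\sqrt2}{4}.$$

Since $2-\sqrt2<2/3$, for large $m$ no component has the arrow density of the uniform ensemble, at any phase.

Both proofs use an approximation of the edge counts. Fix $\mu_0$, take the frozen game at a late time $t$, and put

$$\theta=\frac t{2H},\qquad h=\sum_{j=0}^mQ^j\hat a_0,\qquad f=F+h.$$

Since $h=Qh+\hat a_0$, Eq. (6) gives

$$f=Qf+\hat a_t+\delta,\qquad f=\theta+\sum_{j=0}^mQ^j(\hat a_t+\delta),\qquad |f-\theta|\le m+1. \tag{12}$$

Let $\Lambda$ be the set of functions $y$ on edges for which $X=y-h$ is integer valued. For $y\in\Lambda$, let $J_y(v)\in\{0,1\}$ be the parity of $X(0v)+X(1v)+a_0(v)$. Define $Ty=Qy+\widehat{\omega J_y}$. Explicitly,

$$(Ty-h)(v\chi)=\frac{X(0v)+X(1v)-(2\chi-1)a_0(v)}2+(\chi-\tfrac12)\,\omega(v)J_y(v). \tag{13}$$

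The last term rounds the first one to an integer, so $T$ maps $\Lambda$ into itself. For $v\ne k_0,k_t$, arrivals equal departures, and therefore

$$|a_t(v)|=J_f(v),\qquad f(v\chi)=(Tf)(v\chi). \tag{14}$$

Thus $f$ is almost a fixed point of $T$. Norms $\|\cdot\|_p$ will refer to the uniform probability on edges.

**Proposition.** *Let $r=\lfloor\frac14\log_2m\rfloor$ and $w=2r$. For any $y\in\Lambda$ not depending on $\omega$, the expected fraction of edges on which $f\ne T^wy$ is at most*

$$o(1)+\|Q^ry-\theta\|_1 .$$

*The term $o(1)$ tends to zero as $m\to\infty$, uniformly in $\mu_0$, in $y$ and in the late time $t$.*

The proof is in the Appendix. We also show there that, for all but a fraction $2^{-m/3}$ of the histories $v$, the backward paths of length at most $w$ from $v$ form a binary tree with no repeated vertex. Call such $v$ *regular*. Below, the $U_e$ are independent uniform variables on $[0,1]$, independent of everything else.

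*Proof of Theorem 3.* Take $y(e)=h(e)+\lfloor\theta+U_e\rfloor$. The functions $Q^j\hat a_0$ are orthogonal (see the Appendix), and $\mathbb E\|Q^j\hat a_0\|_2^2=2^{-j}q/4$ for $j\le m$. Hence $\mathbb E\|Q^ry-\theta\|_2^2\le2^{-r}$. By the Proposition and (14), $n_t/H$ differs from $H^{-1}\sum_vJ_{T^wy}(v)$ by $o(1)$ in mean.

On the tree of a regular $v$, Eq. (13) is the iteration of (8), started from the law of $\lfloor\theta+U\rfloor$. These iterates converge uniformly in $\theta$ (see the Appendix). So $\mathbb EJ_{T^wy}(v)=x_q(\theta)+o(1)$.

Each indicator $J_{T^wy}(v)$ depends on $O(2^w)$ of the independent variables $a_0,\omega,U$. Each of these variables affects $O(2^w)$ indicators. The average of the indicators therefore has variance $O(4^w/H)$, which proves (10).

To use (7) we must exclude small values of $n$. For a word $u$ of length $m-1$, let

$$\Sigma_u=a(0u)+a(1u)+a(u0)+a(u1).$$

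A step starts in $\{0u,1u\}$ exactly when it ends in $\{u0,u1\}$. Hence $\Sigma_u+\mathbf 1_{k\in\{u0,u1\}}$ is conserved modulo 2. Each row enters at most two of the sums. If $Z$ sums are odd initially, it follows that $n\ge(Z-2)/2$ at all times.

For nonconstant $u$, the initial sum is odd with probability $[1-(1-2q)^4]/2>0$. Also $\operatorname{Var}Z=O(H)$. So, with probability tending to one, $n/H$ stays forever above a positive constant depending only on $q$. In that event (7) reads $\kappa=\langle H/2n\rangle+o(1)$. The function $x_q$ is continuous and positive by (9), so (10) gives (11).

It remains to study $\gamma$. For an integer $S$, the mean of $(-1)^{R(S/2)}$ is $\cos(\pi S/2)$. Using this in (8), and also taking variances, we obtain

$$\gamma=(1-q)\operatorname{Re}\left[(\mathbb E\,i^X)^2\right],\qquad \operatorname{Var}X=\frac{q+x_q}{2}<1. \tag{15}$$

At $\theta=0$ uniqueness makes $X$ symmetric, so

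$$\mathbb E\,i^X=\mathbb E\cos(\pi X/2)\ge1-\mathbb EX^2>0.$$

Thus $\gamma(0)>0>\gamma(1)$, and $\gamma^2$ is nonconstant. This gives the oscillation and the sign of $\kappa(q)-1$. The bound $|\gamma|\le1-q$ gives $\kappa(2/3)\ge27/28$.

Finally, let $P$ be the probability that $X$ is odd. Then

$$P\le\mathbb EX^2=\theta^2+\frac{q+x_q}2,\qquad x_q\le q+2P(1-P).$$

Hence $P^2\le q+\theta^2$ and $x_q\le3\sqrt{q+\theta^2}$. So the integral (11) diverges as $q\to0$. ∎

*Proof of Theorem 4.* Now $a_0$ is arbitrary. Take $y(e)=h(e)+\lfloor\theta-h(e)+U_e\rfloor$. Its values are independent, with mean $\theta$ and variance at most $1/4$. By the Proposition, $f$ agrees with $T^wy$ outside an expected fraction $o(1)$ of the edges. By (14) the same holds for $T^{w+1}y$, since each value of $T$ uses only two inputs.

Put $\gamma_e=\mathbb E(-1)^{F(e)}$ and $\lambda_v=2\,\mathbb P(a_t(v)\neq0)-1$. At a regular $v$, the two incoming values of $T^wy$ and the coin $\omega(v)$ are independent. Moreover, when $J_{T^wy}(v)=1$, the coin makes the parity of each outgoing value of $T^{w+1}y-h$ fair. Therefore

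$$|\lambda_v|=|\gamma_{0v}\gamma_{1v}|,\qquad |\gamma_{v\chi}|\le\frac{1-\lambda_v}2,$$

up to errors whose mean absolute value over $v$ is $o(1)$. Each edge enters one history and leaves one. Denoting means over histories or edges by a bar, we get

$$\overline{\lambda^2}\le\overline{\gamma^4}+o(1)\le\tfrac1{16}\overline{(1-\lambda)^4}+o(1). \tag{16}$$

Let $\lambda_\pm=3\pm2\sqrt2$ and $G(\lambda)=(\lambda_+-\lambda)(1+\lambda)^2$. The function $G$ is increasing on $[-1,1]$, so on this interval

$$16\lambda^2-(1-\lambda)^4=(\lambda-\lambda_-)G(\lambda)\ge(\lambda-\lambda_-)G(\lambda_-).$$

Averaging and using (16) gives $\overline\lambda\le\lambda_-+o(1)$. Hence

$$\frac{\langle n\rangle_t}H=\frac{1+\overline\lambda}2\le2-\sqrt2+o(1),$$

uniformly in $\mu_0$ and $t$. By (7) and Jensen's inequality, $\kappa\ge H/(2\langle n\rangle+3)-o(1)$, which proves the second bound. ∎

## IV. Conclusions

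For the full pool, a history rule of the kind considered here affects $\sigma$ only through a failure of ergodicity. Real histories conserve the charge (4), which completely determines the long-run law. Memory is exactly irrelevant on average over the charges. It is also exactly irrelevant when any amount of randomization of the history destroys the conservation law.

For large $m$, the ensemble value of Ref. [2] is correct to leading order for almost every component. For almost every initial microstate it is too large, by a fixed relative amount of less than four percent. Independent initial arrows raise or lower the variance according to whether their density $q\in(0,1)$ is below or above $1/2$.

We have not shown that the constants of Theorem 4 are optimal, nor estimated how long weak randomization takes to act. The usual start $a=0$ is covered by Theorems 1, 2 and 4, but not by Theorem 3. For a random sample of agents the charge (4), with integer $a$, is still conserved. However, the outcomes at empty rows need not be fair coins, so our formulas for $\sigma$ are not claimed for that game.

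## Appendix

We prove the Proposition and the facts used about Eq. (8). Throughout, $m$ is large and the estimates are uniform in $\mu_0$ and in the late time $t$. Entropy is denoted by $S$ and mutual information by $I$.

We begin with some elementary properties. The operator $Q$ preserves means and does not increase the norms. For $0\le j\le m$, the function $Q^j\hat a$ depends only on the first $m+1-j$ bits, and changes sign when the last of these is flipped. Hence these functions are orthogonal, and their norms are nonincreasing in $j$.

If $z=y-y'$ with $y,y'\in\Lambda$, then

$$(Ty-Ty')(v\chi)=\frac{z(0v)+z(1v)}2+(\chi-\tfrac12)\,\omega(v)\,[J_y(v)-J_{y'}(v)]. \tag{A1}$$

The bracket is nonzero exactly when $z(0v)+z(1v)$ is odd. So this integer is split as evenly as possible between the two outgoing edges, and $T$ does not increase $\|\cdot\|_1$ distances. By (12) and (14), $f$ and $Tf$ differ on at most four edges, and there by at most 1. Also $|Ty-Qy|\le\frac12$. Consequently

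$$\|f-T^jf\|_1\le2j/H,\qquad |T^jy-Q^jy|\le j/2. \tag{A2}$$

**Blocks.** A word $u$ of length $m+1-d$ defines a *$d$-block*. Its *level* $j$, for $0\le j\le d$, consists of the $2^d$ edges $\alpha u\beta$ with $|\alpha|=d-j$ and $|\beta|=j$. Its *layer* $j\ge1$ consists of the starting vertices of level $j$. The edges entering layer $j$ form level $j-1$. We call level 0 the input and level $d$ the output. For each $j$, the $j$th levels of all $d$-blocks partition the edges.

A block is *good* if its layers are disjoint. In a good block, the ancestors of each output edge form a binary tree with distinct coins. If two layers meet, $u$ has a period $p<d$. So for $d\le m/3$ the fraction of bad blocks is at most

$$\sum_{p<d}2^{p-(m+1-d)}\le2^{-m/3}.$$

Taking $d=w+1$ gives the claim about regular histories.

Let $D$ be the largest multiple of $w$ not exceeding $m/3$. Cutting a $D$-block at the levels divisible by $w$ splits it into $(D/w)2^{D-w}$ blocks of depth $w$. Over all $D$-blocks, each $w$-block occurs $D/w$ times.

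**Lemma 1.** *(a) Put independent centered integer variables of variance at most 1 on the leaves of a binary tree. Propagate them by $Z=R((Z_1+Z_2)/2)$. At height $j\ge1$, $\mathbb E|Z|\le\mathbb EZ^2\le4/j$.*

*(b) For deterministic $y,y'\in\Lambda$ and an output edge $e$ of a good $w$-block,*

$$\mathbb E|T^wy(e)-T^wy'(e)|\le\frac4r+\left(Q^r|Q^r(y-y')|\right)(e).$$

*Proof.* (a) The means remain zero. If $Z_i$ has variance $v_i\le1$, it is odd with probability at most $v_i$. So $Z_1+Z_2$ is odd with probability at most $v_1+v_2-v_1v_2$, and

$$\mathbb EZ^2\le\tfrac12(v_1+v_2)-\tfrac14v_1v_2.$$

The right side is increasing in each variable. The largest variance $V_j$ at height $j$ thus satisfies $V_{j+1}\le V_j-V_j^2/4$. As long as it is positive, $1/V_j$ increases by at least $1/4$ at each step.

(b) By (A1), the difference follows the rule in (a). Indeed, each direction of rounding is a fresh coin multiplied by a sign determined lower in the tree.

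Under this rule the new variance is at most $(v_1+v_2+1)/4$, whatever the means. So at height $r$ the differences are independent, with variances at most $1/2$, and their means $\xi$ are the values of $Q^r(y-y')$. Add to each an independent variable of mean $-\xi$, supported on two consecutive integers. This correction has mean absolute value $|\xi|$ and variance at most $1/4$. Part (a) applies to the corrected variables over the remaining $r$ levels.

For a fixed direction of rounding, the rule is monotone in $Z_1+Z_2$. Its mean over the two directions is linear. Hence, using the same coins, the mean absolute change at a node is at most the average of those at its two children. At the root it is at most the average of $|\xi|$, as claimed. ∎

**The solution of (8).** One iteration of (8) preserves the mean and sends a variance $v$ to at most $(v+1)/2$. The laws of mean $\theta$ and variance at most 1 therefore form an invariant set, which contains every solution of finite variance.

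Run two such laws on the same tree, with the same variables $B$ and the same coins, from independent leaves. As in (A1), their difference follows the rule of Lemma 1(a). Its variance is at most 2 initially, and at most $7/8$ two levels later. After $j>2$ iterations the mean absolute difference is thus at most $4/(j-2)$.

Comparing a law with its own iterates shows that these form a Cauchy sequence in the Wasserstein distance $W_1$. The limit solves (8), and the same bound gives uniqueness and convergence uniform in $\theta$. The law of $\lfloor\theta+U\rfloor$ and its iterates are continuous in $\theta$, so the solution is too.

Lemma 1 cannot be applied directly to $f$, which depends on all the coins. The next lemma shows that this dependence is weak within a small block.

**Lemma 2.** *For a $w$-block $A$, let $f_A$ be the restriction of $f$ to its input, and let $\omega_A$ be its coins. Let $\Delta_A$ be the total variation distance between the law of $(f_A,\omega_A)$ and the product of its marginals. The mean of $\Delta_A$ over all $A$ is $O(m^{-1/4}\ln m)$.*

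*Proof.* Take a good $D$-block, and let $Y$ consist of $k_t$ and the values of $f$ on its input. By (12), $S(Y)\le2^D\ln(2m+3)+m$.

List its $w$-blocks in order of increasing depth. Their sets of coins are disjoint. At every vertex, the outgoing values of $f$ are determined by the incoming ones, the coin and $k_t$. So $f_A$ is a function of $Y$ and the earlier coins $\omega_{<A}$. Independence of the coins and the chain rule give

$$\sum_AI(f_A;\omega_A)\le\sum_AI(Y;\omega_A\mid\omega_{<A})\le S(Y).$$

The mean term is $O(w2^w\ln m/D)=O(m^{-1/2}\ln^2m)$. Now use Pinsker's inequality $\Delta_A^2\le I(f_A;\omega_A)/2$ and average over $D$-blocks. The bad ones contribute at most $2^{-m/3}$. ∎

We must also exclude that different regions of the graph run at different phases.

**Lemma 3.** $\mathbb E\|Q^rf-\theta\|_2^2=o(1)$.

*Proof.* We first compress $f$. Group the edges into sets of $2^r$ sharing their last $m+1-r$ bits. Within each set, move the whole sum of $f-h$ to the first edge. This defines $\tilde f\in\Lambda$ with $Q^r\tilde f=Q^rf$.

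The input of a $w$-block is a union of such sets, so $\tilde f_A$ is a function of $f_A$. By (A2), $|T^wf-T^w\tilde f|\le w$ for any values of the coins. Lemmas 1(b) and 2, together with (A2), show that the integer function $z=f-T^w\tilde f$ satisfies

$$\mathbb E\|z\|_1\le\frac4r+O(wm^{-1/4}\ln m)=o(1). \tag{A3}$$

In a good $D$-block, let $Y$ now be the restriction of $f$ to level $w$. Let $\omega'$ be the coins in layers $w+1,\dots,D$. Given the coins $\omega''$ of the first $w$ layers, $Y$ is determined by the $2^{D-r}$ sums on the input and by the values of $z$ on level $w$. By (12), each sum has entropy $O(\ln m)$. Since $\omega'$ and $\omega''$ are independent,

$$I(Y;\omega')\le S(Y\mid\omega'')\le2^{D-r}O(\ln m)+\sum_{e\in\text{level }w}S(z(e)).$$

For an integer variable $Z$ and any $\zeta>0$, comparison with the law proportional to $e^{-\zeta|j|}$ gives

$$S(Z)\le\zeta\,\mathbb E|Z|+\ln\coth(\zeta/2).$$

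Use (A3), and let first $m$ and then $\zeta$ tend to infinity. We obtain

$$2^{-D}I(Y;\omega')=o(1)\quad\text{on average over good blocks.} \tag{A4}$$

Next we bound the noise produced by the remaining layers. Put $d=D-w$. For deterministic values $y$ on level $w$, consider on the output the function

$$W=Q^rT^{d-r}y-Q^dy=\sum_v\omega(v)J(v)\psi_v .$$

The sum runs over layers $w+1,\dots,D-r$, and $J(v)\in\{0,1\}$ depends only on $y$ and on earlier layers. If $v=\alpha u\beta$ with $|\alpha|=i$, then $\psi_v$ equals $(\chi-\frac12)2^{-i}$ on the output edges beginning with $u\beta\chi$, and zero on the others.

In this paragraph, $(\cdot,\cdot)$ and $|\cdot|$ denote the unnormalized Euclidean product and norm on the output. We have $|\psi_v|^2=2^{-i-1}$. Exactly $2^i$ vertices share this function, and distinct functions are orthogonal. So $\sum_v(g,\psi_v)^2\le|g|^2/2$ for every $g$. Exposing the coins layer by layer gives

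$$\mathbb E\,e^{(g,W)}\le e^{|g|^2/4}.$$

The function $W$ does not depend on the last $r$ bits, so it lies in a fixed subspace of dimension $2^{D-r}$. Integrating over a standard Gaussian $g$ in that subspace yields

$$\ln\mathbb E\,e^{|W|^2/2}\le2^{D-r-1}\ln2.$$

The expectation of a function $\Phi(Y,\omega')$ is at most $I(Y;\omega')+\ln\mathbb E_\otimes e^\Phi$, where $\mathbb E_\otimes$ refers to the product of the marginals. With the actual values $Y$ in place of $y$, we therefore have

$$\mathbb E|W|^2\le2I(Y;\omega')+2^{D-r}\ln2.$$

Now average over blocks and use (A4). On bad blocks each value of $W$ is at most $m$ in absolute value. This gives $\mathbb E\|Q^rT^{d-r}f-Q^df\|_2^2=o(1)$.

By (12) and (A2), $\|f-T^{d-r}f\|_2^2=O(m^2/H)$, so we may replace $T^{d-r}f$ by $f$. Moreover,

$$Q^rf-Q^df=\sum_{j=r}^{d-1}Q^j(\hat a_t+\delta),\qquad\|\delta\|_2\le H^{-1/2}.$$

Orthogonality then gives $\mathbb E\sum_{j=r}^{d-1}\|Q^j\hat a_t\|_2^2=o(1)$. The terms are nonincreasing in $j$, and $d-r\ge m/4$. So extending the sum to $j=m$ multiplies it by at most 4. Since $Q^rf-\theta=\sum_{j=r}^mQ^j(\hat a_t+\delta)$, the lemma follows. ∎

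*Proof of the Proposition.* Let $e$ be an output edge of a good $w$-block $A$. Replace the law of $(f_A,\omega_A)$ by the product of its marginals, and apply Lemma 1(b). As differences are integers,

$$\mathbb P\big(T^wf(e)\ne T^wy(e)\big)\le\Delta_A+\frac4r+\mathbb E\left(Q^r|Q^r(f-y)|\right)(e).$$

Average over $e$, the bad blocks contributing at most $2^{-m/3}$. By Lemmas 2 and 3 the result is at most $o(1)+\|Q^ry-\theta\|_1$. By (A2), $T^wf$ differs from $f$ on a fraction at most $2w/H$ of the edges. ∎
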